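# Sharp Dimension Limits for Nonparametric Tests With Gaussian Covariates of Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how large the dimension can be before a nonlinear regression effect becomes undetectable. The covariates are centered Gaussian with unknown covariance Σ, whose eigenvalues are $j^{-\beta/2}$, $j\le p$, with $p\ge 2\log n$. The errors are independent of the covariates and have an unknown law. For Lipschitz alternatives, and for polynomials of any fixed degree $d\ge2$ with bounded mean squared gradient, uniformly consistent testing is possible if and only if $\mathrm{tr}(\Sigma^2)=o(n)$. For Lipschitz alternatives, the minimax detectable variance is of order $\min(1,s)+(\log n)^{-1-\beta/2}$, where $s=\{\mathrm{tr}(\Sigma^2)/n\}^{1/2}$. When $s\to0$ and the first term dominates, it is asymptotically $s/2$. The same constant holds for polynomials when $s\to0$ no faster than a small power of $n$. The upper bounds are attained by a U-statistic whose kernel is a linear kernel times a Gaussian-type kernel on sample principal components. The lower bounds apply to every test, so no kernel selection or regularization can improve them.

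*Key words and phrases:* Detection boundary; Functional covariates; High-dimensional covariates; Kernel selection; Principal components; Wishart distribution

## 1. Introduction

Gene sets and densely sampled curves both produce covariate vectors that may be far longer than the sample size, and their effect on a response need not be linear. A standard model is

$$Y_i=\mu+h(X_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $X_i\in R^p$ and $E\{h(X_i)\}=0$. The hypothesis of interest is

$$H_0:h=0\quad\text{vs}\quad H_1:h\neq0. \tag{1.2}$$

He, Zhong, Cui and Mandrekar (2023) treated (1.2) for high-dimensional and functional covariates with a single kernel U-statistic, and used kernel selection and regularization to increase its power. Their consistency conditions depend on the kernel. With $\Sigma=\mathrm{Var}(X)$ normalized to have largest eigenvalue one, a polynomial kernel of degree $d$ needs $\mathrm{tr}(\Sigma^2)=o(n^{2/d})$. The Gaussian kernel needs no restriction when the signal is measured in the kernel's own norm. This leaves a basic question open. Which restrictions on $p$ belong to a particular kernel, and which belong to the testing problem?

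For linear $h$ there is an extensive theory; see Ingster, Tsybakov and Verzelen (2010), Zhong and Chen (2011) and Hilgert, Mas and Verzelen (2013). Verzelen and Gassiat (2018) and Kong and Valiant (2018) showed that an unknown covariance makes the explained variance harder to estimate. For nonlinear $h$, Delsol, Ferraty and Vieu (2011) constructed tests for functional covariates. El Karoui (2010), Zhu et al. (2020) and Yan and Zhang (2023) showed that particular kernel matrices and statistics capture only low-order moments in high dimension. Those results do not exclude a better test.

The closest minimax results concern estimation of Lipschitz functions. Bizeul and Klartag (2025) treated isotropic log-concave covariates. Adcock, Griebel and Maier (2024), Adcock, Maier and Parhi (2025) and Liu (2026) treated random elements of a Hilbert space. The rates there are logarithmic, and we claim no novelty for the form of the logarithmic term below. Even link functions are also known to be harder than linear ones in isotropic single-index models (Mondelli and Montanari (2019); Damian et al. (2024)). Our obstruction is different, since our hard alternatives are easy to detect when Σ is known.

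This paper answers the question for Gaussian covariates with polynomially decaying eigenvalues. The condition $\mathrm{tr}(\Sigma^2)=o(n)$, which He et al. (2023) obtained for the quadratic kernel, is necessary for every test. It is also sufficient for all Lipschitz functions and for polynomials of every fixed degree. Over the ranges stated in Theorem 3, the smallest detectable variance is asymptotically

$$\tfrac12\{\mathrm{tr}(\Sigma^2)/n\}^{1/2}.$$

To our knowledge, neither the threshold for nonlinear alternatives nor this boundary has been established before.

The formula has a simple explanation. A principal direction can be learned only if its eigenvalue exceeds $s=\{\mathrm{tr}(\Sigma^2)/n\}^{1/2}$. This is a version of the transition of Baik, Ben Arous and Péché (2005). An effect that is linear in the remaining directions can still be detected, but an effect that is quadratic in them cannot. A gradient constraint allows such an effect a variance of $s/2$.

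Section 2 defines the detection boundary. Section 3 gives the test and its power. Section 4 gives the lower bound and the main theorem, and Section 5 discusses limitations. All proofs are in the supplementary material at the end of the paper.

## 2. Function classes and detection boundary

Let $X_1,\dots,X_n$ be independent $N(0,\Sigma)$ vectors, where Σ has eigenvalues $1\ge\eta_1\ge\dots\ge\eta_p>0$. Set $\eta_j=0$ for $j>p$. The dimension $p=p(n)$ is arbitrary. The errors are independent and identically distributed (IID), are independent of the covariates, and have mean zero and finite variance. Write

$$\tau=\mathrm{tr}(\Sigma^2),\qquad s=(\tau/n)^{1/2}.$$

Let $\xi_{ij}$ be the $j$-th standardized population principal component of $X_i$. Let $\mathbf X$ be the $n\times p$ design matrix and $\mathbf G=\mathbf X\mathbf X^T$ its Gram matrix. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

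We consider two classes of centered functions.

- $\mathcal L$ consists of the 1-Lipschitz functions. It imposes no additivity, sparsity or index structure.
- $\mathcal P_d$ consists of the polynomials of degree at most $d$ with $E\|\nabla h(X)\|^2\le1$.

In both classes $E(h^2)\le\eta_1$, by the Gaussian Poincaré inequality.

Fix $\alpha\in(0,1/2)$ and $\sigma>0$. The *detection boundary* $\Delta_n(\mathcal F)$ is the infimum of those $v>0$ for which some test has the following two properties, for every μ and every Σ with the given eigenvalues.

1. Its level is at most α for every error law.
2. Its power is at least $1-\alpha$ whenever $h\in\mathcal F$, $E(h^2)\ge v$ and $\mathrm{Var}(\epsilon)\le\sigma^2$.

The test may therefore use the eigenvalues of Σ, but not its eigenvectors. Replacing $\mathbf X$ by $\mathbf XO$ and averaging over a uniform orthogonal matrix $O$ preserves both properties. It yields a test that depends only on $(\mathbf G,\mathbf Y)$, where $\mathbf Y=(Y_1,\dots,Y_n)$. Such tests include all those based on inner-product or radial kernels, with any data-driven bandwidth, selection or regularization.

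## 3. Test statistic and its power

Fix $0<\kappa\le1/100$ and let $k=\min(p,\lfloor n^\kappa\rfloor)$. Split the sample into parts of sizes $N$, $n_1$ and $2n_2$, where

$$n_1=\lfloor n/\log n\rfloor,\qquad n_2=\lfloor n^{1-3\kappa}\rfloor,\qquad N=n-n_1-2n_2.$$

Let $\mathbf X_N$ be the design matrix of the first part, and let $u_1,\dots,u_k$ be the leading eigenvectors of $\mathbf X_N\mathbf X_N^T$. Apply Gram–Schmidt to the linear functions $x\mapsto u_l^T\mathbf X_Nx$, in order, using the empirical second moments of the second part. Denote the result by $\zeta(x)\in R^k$.

Put $m=(\log n)/24$ and

$$\gamma(x)=\log(1+xe^{-1/\sqrt x}),\qquad \gamma_i=\gamma(i/m),\qquad\gamma_0=0,\qquad \rho_i=e^{-\gamma_i}.$$

Define Mehler's kernel

$$\mathcal M(\zeta,\zeta')=\prod_{i=1}^k(1-\rho_i^2)^{-1/2}\exp\Big\{\frac{2\rho_i\zeta_i\zeta_i'-\rho_i^2(\zeta_i^2+\zeta_i'^2)}{2(1-\rho_i^2)}\Big\},$$

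and let

$$K(x,x')=(1+n^{-1/2}x^Tx')\,\mathcal M\{\zeta(x),\zeta(x')\}. \tag{3.1}$$

Divide the third part into $n_2$ pairs. For pair $i$, let $\tilde X_i$ be the first covariate, and let $\tilde Y_i$ be the first response minus the second. With $K_{ij}=K(\tilde X_i,\tilde X_j)$, reject $H_0$ if

$$\sum_{i\ne j}K_{ij}\tilde Y_i\tilde Y_j>\Big(\frac2\alpha\sum_{i\ne j}K_{ij}^2\tilde Y_i^2\tilde Y_j^2\Big)^{1/2}. \tag{3.2}$$

The statistic is a standardized U-statistic of the type used by He et al. (2023). The new ingredient is the kernel. The power result needs one condition.

**(C1)** There are constants $B,\beta>0$ such that $\eta_j\le Bj^{-\beta/2}$ for all $j$.

Write $\ell_n=(\log n)^{-1-\beta/2}$ and $c=\kappa\min(\beta,1)/5$.

**Theorem 1.** *The test (3.2) has level at most α. Its power tends to one, uniformly over $p$, over Σ satisfying (C1), over errors with variance at most $\sigma^2$, and over each of the following sets of alternatives.*

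*(i) $h\in\mathcal L$ and $E(h^2)\ge(1/2+C_0\kappa)s+C_1\ell_n$. Here $C_0$ is an absolute constant and $C_1$ depends only on $B$ and β.*

*(ii) $h\in\mathcal P_d$ and $E(h^2)\ge(1/2+\delta)s+n^{-c}$, where $\delta>0$ and $d\le1/(4\kappa)$ are fixed.*

**Remark 1:** The test does not use $B$, β, τ or σ. In particular, it does not need to be told whether the covariates are high-dimensional or functional.

## 4. Limits of kernel selection and regularization

### 4.1 What the Gram matrix cannot reveal

The lower bound does not require polynomial decay. It requires that τ come mainly from small eigenvalues.

**(C2)** There are numbers $b_n=o(s)$ such that $\sum_{j:\eta_j>b_n}\eta_j^2=o(\tau)$.

Fix $r\ge1$. Let $J=J_n$ be a set of $r$ indices and write $\xi_{iJ}=(\xi_{ij})_{j\in J}$. Let $\mathrm{TV}_n$ be the total variation distance between the law of $(\mathbf G,\mathbf Y)$ and the product of the laws of $\mathbf G$ and $\mathbf Y$. The product law is a null distribution in (1.1). Hence $\mathrm{TV}_n<1-2\alpha$ rules out a test with level α and power $1-\alpha$.

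**Theorem 2.** *(i) Assume (C2), and suppose that $\max_{j\in J}\eta_j\le\lambda s$ for a constant λ with $\lambda^2(1+3/r)<1$. Suppose that $h(X_i)$ is a function of $\|\xi_{iJ}\|$. Let $\varrho_n\le1$ be the maximal correlation between $\|\xi_{iJ}\|$ and $Y_i$. Then*

$$\mathrm{TV}_n\le\frac{\varrho_n}2\Big[\{1-\lambda^2(1+3/r)\}^{-r^2/2}-1\Big]^{1/2}+o(1).$$

*(ii) If $\tau/n^2\to\infty$ and $h(X_i)$ is any function of $\xi_{iJ}$, then $\mathrm{TV}_n\to0$.*

**Remark 2:** If $\tau/n\to\infty$, part (i) shows that no test based on $\mathbf G$ can detect an even function of the first principal component, however small the noise. This includes Gaussian kernels with any bandwidth. It does not contradict Example 4 of He et al. (2023), where the signal is fixed in the kernel norm rather than in $L^2$.

**Remark 3:** The proof uses the truncated second moment method for spiked matrices (Perry et al. (2018); see also Onatski, Moreira and Hallin (2013)). One cannot simply replace the Gram matrix by a Gaussian matrix, because that needs an effective dimension much larger than $n^3$ (Brennan, Bresler and Huang (2024)). We instead divide the signal among blocks of nearly equal eigenvalues. Each block is exactly Wishart after conditioning.

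### 4.2 The detection boundary

**Theorem 3.** *Let $\eta_j=j^{-\beta/2}$ for $j\le p$, where $\beta>0$ is fixed and $p\ge2\log n$. Fix $d\ge2$, and let $\mathcal F$ be $\mathcal L$ or $\mathcal P_d$.*

*(i) $\Delta_n(\mathcal F)\to0$ if and only if $\tau=o(n)$.*

*(ii) $\Delta_n(\mathcal L)\asymp\min(1,s)+(\log n)^{-1-\beta/2}$, with constants that do not depend on $p$.*

*(iii) Suppose that $s\to0$. If $s(\log n)^{1+\beta/2}\to\infty$, then $\Delta_n(\mathcal L)\sim s/2$. There is $c'=c'(\beta,d)>0$ such that $\Delta_n(\mathcal P_d)\sim s/2$ if $s\ge n^{-c'}$.*

*(iv) If $\tau/n\to\infty$ and $\tau/n^2\to0$, then $\Delta_n(\mathcal P_d)\to1/2$, and all limit points of $\Delta_n(\mathcal L)$ lie in $[1-2/\pi,1/2]$. If $\tau/n^2\to\infty$, then $\Delta_n(\mathcal F)=1$ for all large $n$.*

The following examples use the spectra studied by He et al. (2023).

**Example 1:** (High-dimensional covariates, $\beta<1$) Here $\tau\asymp p^{1-\beta}$, so uniformly consistent testing is possible exactly when $p=o\{n^{1/(1-\beta)}\}$. For $d\ge3$ this improves the condition $p=o[n^{2/\{d(1-\beta)\}}]$ of the degree-$d$ kernel by a power of $n$.

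**Example 2:** (Critical decay, $\beta=1$) Here $\tau\sim\log p$, and the exact condition is $\log p=o(n)$.

**Example 3:** (Functional behavior, $\beta>1$) Here τ is bounded and $\Delta_n(\mathcal L)\asymp\ell_n$ for all $p\ge2\log n$. This includes $1<\beta\le2$, for which $\mathrm{tr}(\Sigma)$ diverges with $p$.

**Remark 4:** If Σ is known, the boundary for $\mathcal L$ is of order $\ell_n$ for every $\beta>0$ and every $p\ge2\log n$; see Section S4. The term $\min(1,s)$ is therefore entirely the cost of not knowing the principal directions.

## 5. Discussion

For the spectra in Theorem 3, one number separates functional from high-dimensional behavior in nonparametric testing, namely $\mathrm{tr}(\Sigma^2)/n$. When it tends to zero, one kernel detects Lipschitz effects of every fixed size. When it diverges, some nonlinear effects of fixed size escape every test.

The results have limitations. The covariates are Gaussian with known mean. We have not determined the constant in the logarithmic term, the constant when $\tau\asymp n$, or the exact limit for $\mathcal L$ in Theorem 3(iv). The sample split and the threshold in (3.2) were chosen to simplify the proofs, and we make no claim about finite-sample power.

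## Supplementary Material

We argue along arbitrary sequences of parameters, which gives the stated uniformity. Two standard bounds are used (Gordon (1985); Vershynin (2018)). Let $Z$ be a standard Gaussian matrix with $N$ rows, let $D$ be positive semi-definite, and let $x\ge N$. With probabilities at least $1-2e^{-x}$ and $1-e^{-N/2}$, respectively,

$$\|ZDZ^T-\mathrm{tr}(D)I\|\le C\{x^{1/2}\|D\|_F+x\|D\|\},\qquad \|ZD\|\le\|D\|_F+2\sqrt N\|D\|. \tag{S.1}$$

### S1. Sample principal components

Hold the first two subsamples fixed and let $X$ be a new covariate. Define

$$R_i=\|\mathrm{Cov}\{X\mid\zeta_1(X),\dots,\zeta_i(X)\}\|.$$

**Lemma 1.** *Assume (C1).*

*(a) With probability tending to one, $R_i\le C(\eta_{i+1}+s)$ for all $0\le i\le k$, where $C$ is absolute.*

*(b) If $s\ge n^{-2c}$, then $R_k\le\{1+o_p(1)\}s$.*

*Proof.* Take $\Sigma=\mathrm{diag}(\Lambda,D)$, where Λ contains the first $k$ eigenvalues, and write $\mathbf X_N=(Z_1,Z_2)\Sigma^{1/2}$. Put

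$$Q=Z_1/\sqrt N,\qquad W=\{Z_2DZ_2^T-\mathrm{tr}(D)I\}/N,\qquad M=Q\Lambda Q^T+W.$$

The $u_l$ are the leading eigenvectors of $M$. If $X=\Sigma^{1/2}\xi$, then $u_l^T\mathbf X_NX=u_l^T(Z_1,Z_2)\Sigma\xi$. Thus $R_i$ is the maximum of $w^T\Sigma w$ over unit vectors $w=(w_1,w_2)$ such that

$$y=Q\Lambda w_1+e\ \perp\ u_1,\dots,u_i,\qquad\text{where } e=Z_2Dw_2/\sqrt N.$$

With $a^2=w_1^T\Lambda w_1$, we have $w^T\Sigma w\le a^2+\eta_{k+1}$ and $a^2\le\|\Lambda w_1\|$. By (S.1), with probability tending to one,

$$\|Q^TQ-I\|=o(1),\qquad\|W\|\le C(s+\eta_{k+1}),\qquad\|e\|\le\{(n/N)^{1/2}s+2\eta_{k+1}\}\|w_2\|.$$

(a) Let $t=4\eta_{i+1}+2\|W\|$. Weyl's inequality and the orthogonality of $y$ give $\|\Lambda^{1/2}Q^Ty\|^2\le t\|y\|^2$. Hence

$$\|y\|^2=y^TQ\Lambda w_1+y^Te\le\|y\|(a\sqrt t+\|e\|).$$

Also $\|y\|\ge a^2/2-\|e\|$. Together these give $a^2\le4t+8\|e\|$, which proves (a).

(b) Now $\eta_{k+1}=o(s)$ and $k=o(\tau)$, so $\|D\|=o(s)$ and $\mathrm{tr}(D^2)\sim Ns^2$. Write $d_j$ for the diagonal entries of $D$.

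*Step 1: the upper edge of $W$.* Let $g_0$, $g$ and $g'$ be independent and standard Gaussian, of dimensions $1$, $p-k$ and $N$. For unit vectors $u$ and $v$, compare the processes

$$u^TZ_2D^{1/2}v+g_0\|D^{1/2}v\|\qquad\text{and}\qquad\|D^{1/2}v\|\,u^Tg'+g^TD^{1/2}v.$$

Their variances agree, and the first has the larger covariances. By Cauchy–Schwarz, the second is at most $A^{1/2}$, where

$$A=s\|g'\|^2+\sum_j\frac{d_jg_j^2}{1-d_j/s}.$$

Slepian's inequality and $P(g_0\ge0)=1/2$ give $P(\|Z_2D^{1/2}\|^2>x)\le2P(A>x)$. The variable $A$ has mean $\mathrm{tr}(D)+\{2+o(1)\}Ns$ and standard deviation $O(s\sqrt N)$. Therefore $\lambda_{\max}(W)\le\{2+o_p(1)\}s$.

*Step 2: the spectrum of $W$.* Write $W/s=N^{-1}\sum_jc_j(z_jz_j^T-I)$, where $c_j=d_j/s$. Fix a non-real $z$ and let $\mathfrak m_N=N^{-1}\mathrm{tr}(W/s-z)^{-1}$.

Following Chatterjee (2006), replace the matrices $z_jz_j^T-I$, one at a time, by Gaussian orthogonal ensemble matrices with the same covariance. In the resolvent expansion, the first two orders agree in expectation. For an increment $E$, the remainder is at most $\mathrm{tr}(|E|^3)/(N|\mathrm{Im}\,z|^4)$, whose expectation is $O(c_j^3/N)$. The total change is thus $O(\max_jc_j)=o(1)$.

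Resampling $z_j$ changes $\mathfrak m_N$ by $O(c_j/N)$ in $L^2$. The Efron–Stein inequality then gives $\mathrm{Var}(\mathfrak m_N)=O(1/N)$. By Wigner's theorem, $\mathfrak m_N$ converges in probability to the Stieltjes transform $\mathfrak m(z)$ of the semicircle law on $[-2,2]$.

*Step 3: overlaps.* Given $W$, the matrix $F=Q^T(W/s-z)^{-1}Q$ has mean $\mathfrak m_NI$, and its entries have variance $O(1/N)$. Since $k=o(\sqrt N)$, we get $\|F-\mathfrak mI\|=o_p(1)$. The Woodbury identity gives

$$Q^T(M/s-z)^{-1}Q=(F^{-1}+\Lambda/s)^{-1}=(\mathfrak m^{-1}I+\Lambda/s)^{-1}+o_p(1).$$

The last equality holds in operator norm, because both inverses have norm $O_p(1/|\mathrm{Im}\,z|)$.

For $x\ge0$, the function $(\mathfrak m^{-1}+x)^{-1}$ is the Stieltjes transform of a probability measure $\pi_x$ on $[-2,\infty)$. If $x>1$, this measure has an atom of mass $1-x^{-2}$ at $x+1/x$, as one sees from $\mathfrak m^{-1}=-z-\mathfrak m$; compare Benaych-Georges and Nadakuditi (2011). Linear combinations of resolvents are dense in $C_0(R)$, and $M/s\succeq-CI$. It follows that

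$$\Big\|Q^T\varphi(M/s)Q-\mathrm{diag}\Big(\int\varphi\,d\pi_{\eta_j/s}\Big)_{j\le k}\Big\|=o_p(1)$$

for every continuous φ that is constant near $+\infty$.

Given $\delta\in(0,1)$, define $x_0>1$ by $1-x_0^{-2}=\delta$. Choose $0\le\varphi\le1$ to vanish on a neighborhood of $(-\infty,2]$ and to equal one on $[x_0+1/x_0,\infty)$. Then $\int\varphi\,d\pi_x\ge1-x^{-2}-\delta$ for all $x>0$.

*Step 4: conclusion.* Since $\lambda_{k+1}(M)\le\lambda_{\max}(W)$, Step 1 shows that $\varphi(M/s)y=0$ when $i=k$, with probability tending to one. Therefore

$$(\Lambda w_1)^TQ^T\varphi(M/s)Q\,\Lambda w_1\le\|e\|^2\le\{1+o(1)\}s^2\|w_2\|^2.$$

By Step 3, the left side is at least $\{1-\delta-o_p(1)\}\|\Lambda w_1\|^2-s^2\|w_1\|^2$. Hence $\{1-\delta-o_p(1)\}\|\Lambda w_1\|^2\le\{1+o(1)\}s^2$, uniformly in $w$. As δ is arbitrary, (b) follows. □

### S2. Proof of Theorem 1

*Level.* Under $H_0$, the $\tilde Y_i$ are independent, symmetric and independent of the covariates. Given the covariates and the $|\tilde Y_i|$, the left side of (3.2) has mean zero and variance $2\sum_{i\ne j}K_{ij}^2\tilde Y_i^2\tilde Y_j^2$. Chebyshev's inequality gives the level.

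For the power we may assume $s\le2$, since otherwise the alternatives are empty. Set $d=1$ in case (i). We condition on the first two subsamples.

*Step 1: two reductions.* Hypercontractivity and the Maurey–Pisier inequality give $\|\nabla h\|_{L^q}\le(q-1)^{(d-1)/2}$ and $\|h\|_{L^q}\le Cq^{d/2}$ for $q\ge2$. Let $\bar h$ be $h$ clipped at $\pm(\log n)^d$. Both $P\{h(X)\neq\bar h(X)\}$ and $\|h-\bar h\|_{L^4}$ are smaller than any power of $1/n$. So we may generate the data from $\bar h$.

Let $P$ be the law of $X$. Let $P'$ be the Gaussian law under which $\zeta\sim N(0,I_k)$ and $X$ has the same conditional law given ζ. Since $\|\mathrm{Cov}_P(\zeta)-I\|_F=O_p(k/\sqrt{n_1})$, we have $\chi^2(P'\|P)=O_p(k^2/n_1)$. Because $n_2k^2/n_1\to0$, we may also generate the third subsample from $P'$.

The covariance of $P'$ lies between $\{1-o_p(1)\}\Sigma$ and $\{1+o_p(1)\}\Sigma$. Thus each $R_i$ changes only by a factor $1+o_p(1)$. By Cauchy–Schwarz,

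$$E'\|\nabla\bar h\|^2\le1+o_p(1),\qquad|\mathrm{Var}'(\bar h)-E(h^2)|=o_p(n^{-2/5}),\qquad E'(h-\bar h)^2=o_p(n^{-1}).$$

From now on, expectations are under $P'$ and $g=\bar h-E'\bar h$. Note that $E(\tilde Y\mid\tilde X)=g(\tilde X)$ and $E(\tilde Y^2\mid\tilde X)\le n^{o(1)}$.

*Step 2: a criterion for power.* For two independent pairs, let

$$S_K=E(K_{12}\tilde Y_1\tilde Y_2),\qquad V_K=E(K_{12}^2\tilde Y_1^2\tilde Y_2^2).$$

Write $K_{12}\tilde Y_1\tilde Y_2=\langle U_1,U_2\rangle$ for IID Hilbert-space-valued $U_i$. Then $S_K=\|EU\|^2$, $V_K=\|E(U\otimes U)\|_F^2$ and $E\langle U,EU\rangle^2\le V_K^{1/2}S_K$. Hence the left side of (3.2) has mean $n_2(n_2-1)S_K$ and variance at most $2n_2^2V_K+4n_2^3V_K^{1/2}S_K$. The right side is $O_p(n_2V_K^{1/2})$. The power therefore tends to one if

$$n_2S_K/V_K^{1/2}\to\infty. \tag{S.2}$$

*Step 3: the variance.* The function $-\log\{1-e^{-2\gamma(x)}\}$ is decreasing. Its integral is at most 3 on $(0,1)$, and at most $(e/2)\log(1+2e)<3$ on $(1,\infty)$. Therefore

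$$\prod_i(1-\rho_i^2)^{-1}\le e^{6m}=n^{1/4}.$$

The measure $\mathcal M^2\,dN(0,I_{2k})$ equals this product times a centered Gaussian law. The coordinate variances of that law are at most $2/(1-\rho_1)=n^{o(1)}$.

Write $X=L\zeta+X^\perp$, with $X^\perp$ independent of ζ and $\|L\|^2\le2$. Then

$$E\{(X^TX')^2\mid\zeta,\zeta'\}\le C\{\tau+(1+\|\zeta\|^2)(1+\|\zeta'\|^2)\}.$$

Since $\tau\le4n$ and $k\le n^{1/100}$, we obtain $V_K\le n^{1/4+o(1)}$.

*Step 4: the signal.* Let $H_\nu$, $\nu\in\{0,1,\dots\}^k$, be the orthonormal Hermite polynomials, and write $\gamma\cdot\nu=\sum_i\gamma_i\nu_i$. Mehler's formula gives

$$S_K=\sum_\nu e^{-\gamma\cdot\nu}\big[\{E(gH_\nu)\}^2+n^{-1/2}\|E(gH_\nu X)\|^2\big].$$

Let $t=(\log n)/4$. Let $f$ be the projection of $g$ on the functions $H_\nu(\zeta)\times(\text{affine in }X^\perp)$ with $\gamma\cdot\nu\le t$. By Stein's identity,

$$f=\sum_{\gamma\cdot\nu\le t}H_\nu(\zeta)\{E(gH_\nu)+v_\nu^TX^\perp\},\qquad v_\nu=E(H_\nu\nabla g).$$

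Bessel's inequality gives $\sum_\nu\|v_\nu\|^2\le2$. Substituting $X^\perp=X-L\zeta$ gives

$$f=\sum_\nu c_\nu H_\nu+\sum_{\gamma\cdot\nu\le t}H_\nu\,v_\nu^TX,$$

where $c_\nu=0$ unless $\gamma\cdot\nu\le t+\gamma_k$. The polynomials involved have degree at most $t/\gamma_1=n^{o(1)}$. Multiplying a polynomial of degree $q$ by $\zeta_i$ increases its norm by a factor of at most $2\sqrt{q+1}$. Hence $\sum_\nu c_\nu^2\le kn^{o(1)}$.

For large $n$ we have $\gamma_k\le\kappa\log n$. Cauchy–Schwarz now gives

$$\|f\|^4=\{E(gf)\}^2\le S_K\{e^{t+\gamma_k}kn^{o(1)}+2e^tn^{1/2}\}\le3n^{3/4}S_K.$$

Thus $n_2S_K/V_K^{1/2}\ge\|f\|^4n^{1/8-3\kappa-o(1)}$. In particular, (S.2) holds if $\|f\|^2\ge n^{-1/25}$.

*Step 5: the part that is missed.* Expand $g=\sum_{\nu,q}H_\nu(\zeta)g_{\nu q}(X^\perp)$, where $g_{\nu q}$ lies in the $q$-th Gaussian chaos of $X^\perp$. Then

$$\sum_{\nu,q}q\|g_{\nu q}\|^2=E\{\nabla g^T\mathrm{Cov}(X^\perp)\nabla g\}\le\{1+o_p(1)\}R_k.$$

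The terms with $q\ge2$ therefore carry variance at most $\{1/2+o_p(1)\}R_k$. By Lemma 1(b) if $s\ge n^{-2c}$, and by Lemma 1(a) otherwise, this is at most

$$\{1/2+o_p(1)\}s+O_p(n^{-2c}). \tag{S.3}$$

It remains to bound the terms with $\gamma\cdot\nu>t$. In case (ii), $d\gamma_k\le t$, so the polynomial $h$ has no such terms. Those of $g$ then carry variance at most $E'(h-\bar h)^2=o_p(n^{-1})$.

In case (i), let $L_l$ be the $l$-th column of $L$. We have $\sum_{\nu,q}\nu_l\|g_{\nu q}\|^2=E(L_l^T\nabla g)^2$ and $\sum_{l\ge i}L_lL_l^T\preceq\mathrm{Cov}(X\mid\zeta_1,\dots,\zeta_{i-1})$. Summation by parts and Lemma 1(a) give

$$\sum_{\nu,q}(\gamma\cdot\nu)\|g_{\nu q}\|^2\le C\sum_{i\le k}(\gamma_i-\gamma_{i-1})(\eta_i+s)\le CBm^{-\beta/2}\int_0^\infty x^{-\beta/2}\gamma'(x)\,dx+C\kappa s\log n.$$

The integral is finite. Dividing by $t$ shows that these terms carry variance at most $C_{B,\beta}\ell_n+4C\kappa s$.

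Combine these bounds with (S.3), and take $C_0$ and $C_1$ large enough. With probability tending to one, $\|f\|^2\ge\ell_n$ in case (i) and $\|f\|^2\ge n^{-c}/2$ in case (ii). Both exceed $n^{-1/25}$ for large $n$. □

### S3. Proof of Theorem 2

Let Ξ be the $n\times r$ matrix with rows $\xi_{iJ}^T$, and let $\Lambda=\mathrm{diag}(\eta_j)_{j\in J}$.

**Lemma 2.** *Assume (C2) and $\|\Lambda\|\le s$, and fix $\delta\in(0,1)$. There is a random element $\mathcal D$, conditionally independent of $\mathbf Y$ given Ξ, from which $\mathbf G$ can be generated using independent randomness. There are also a law $P_*$ and functions $0\le\bar L_\Xi\le dP_{\mathcal D\mid\Xi}/dP_*$ with the following properties. Uniformly over $\|\Xi\|^2,\|\Xi'\|^2\le2n$, we have $E_*\bar L_\Xi\to1$ and*

$$E_*(\bar L_\Xi\bar L_{\Xi'})\le\{1+o(1)\}\exp\Big\{\frac{(1+\delta)^6\|\Lambda\|^2}{2\tau}\|\Xi^T\Xi'\|_F^2\Big\}.$$

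*Proof.* Constants may depend on δ and $r$.

*Step 1: blocks.* For $l\ge1$, put $d_l=b_n(1+\delta)^{1-l}$. Block $l$ consists of the indices $j\notin J$ with $d_{l+1}<\eta_j\le d_l$. Let $p_l$ be its size and $T_l$ the sum of its eigenvalues.

Keep only the blocks with $p_l\ge(n+l)s/b_n$. The discarded blocks contribute at most $\sum_l(n+l)(s/b_n)d_l^2=O(nsb_n)=o(\tau)$ to τ. The set $J$ contributes at most $rs^2=o(\tau)$. For the kept blocks, define

$$\varepsilon_l=\{(n+l)/p_l\}^{1/2},\qquad\tau'=\sum_lT_l^2/p_l,\qquad w_l=T_l^2/(p_l\tau').$$

Then $\max_l\varepsilon_l\to0$ and $\sum_lw_l=1$. For large $n$, $(1+\delta)^{-3}\tau\le\tau'\le\tau$.

Let $W_l=Z_lD_lZ_l^T$ be the contribution of block $l$ to $\mathbf G$, and let $a=\Xi\Lambda^{1/2}$. Then

$$\mathbf G=\sum_l(W_l+A_l)+W_0,\qquad A_l=w_laa^T,$$

where $W_0$ is independent of Ξ, $\mathbf Y$ and the $W_l$.

*Step 2: conditional Wishart laws.* Write $Z_l=S^{1/2}U$, where $S=Z_lZ_l^T$ and $U$ is an independent uniform matrix with orthonormal rows. Put $\Theta_l=UD_lU^T$. The matrices $W_l=S^{1/2}\Theta_lS^{1/2}$ and $\Theta_l^{1/2}S\Theta_l^{1/2}$ have the same eigenvalues, and both have orthogonally invariant laws. Hence they have the same law.

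We may therefore construct $W_l$ so that, given $\Theta_l$, it is Wishart with $p_l$ degrees of freedom and scale $\Theta_l$. Its conditional density is

$$f_l(W)\propto\det(W)^{q_l}\exp\{-\mathrm{tr}(\Theta_l^{-1}W)/2\},\qquad q_l=(p_l-n-1)/2.$$

Let $G_l=W_l+A_l$ and $\mathcal D=(\Theta_l,G_l)_l$. Let $P_*$ be the law of $\mathcal D$ when $a=0$. Define

$$\bar L_\Xi=\prod_l\frac{f_l(G_l-A_l)}{f_l(G_l)}\,1\{\|G_l-A_l-T_lI\|\le C\varepsilon_lT_l\}.$$

By (S.1) with $x=n+l$, we can choose $C$ so that $E_*\bar L_\Xi\ge1-\sum_l2e^{-n-l}$.

*Step 3: one block.* Drop the index $l$, and define $a'$ and $A'$ from $\Xi'$. Since $w\le\sqrt w$,

$$\|A\|,\|A'\|\le2ns\sqrt w\le C\varepsilon T.$$

In the cross moment, substitute $W=G-A-A'$. On the truncation event, $\|W-TI\|\le C'\varepsilon T$, so $W$ is positive definite. The exponential factors cancel, leaving

$$\frac{f(W+A)f(W+A')}{f(W+A+A')}=f(W)\Big\{\frac{\det(W+A)\det(W+A')}{\det(W)\det(W+A+A')}\Big\}^{q}.$$

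Let $\Gamma=w(a,a')^TW^{-1}(a,a')$, partitioned into $r\times r$ blocks. The ratio in braces equals

$$\frac{\det(I+\Gamma_{11})\det(I+\Gamma_{22})}{\det(I+\Gamma)}=\frac1{\det(I-\tilde\Gamma^T\tilde\Gamma)},\qquad\tilde\Gamma=(I+\Gamma_{11})^{-1/2}\Gamma_{12}(I+\Gamma_{22})^{-1/2}.$$

We have $\|\tilde\Gamma\|_F\le\|\Gamma_{12}\|_F=O(\varepsilon)$. After averaging over Θ, the cross moment of block $l$ is therefore at most

$$E\Big[1\{\|W_l-T_lI\|\le C'\varepsilon_lT_l\}\exp\Big\{\frac{1+\delta}2\,p_lw_l^2\|a^TW_l^{-1}a'\|_F^2\Big\}\Big]. \tag{S.4}$$

*Step 4: summation.* On the event in (S.4), write $W_l^{-1}=\omega I+F$, where $\mathrm{tr}(F)=0$. Then $\omega^2\le(1+\delta)/T_l^2$ and $\|F\|\le C\varepsilon_l/T_l$. Moreover,

$$\|a^TW_l^{-1}a'\|_F^2\le(1+\delta)\omega^2\|a^Ta'\|_F^2+(1+\delta^{-1})\|a^TFa'\|_F^2.$$

The first term contributes at most $(1+\delta)^3w_l\|a^Ta'\|_F^2/(2\tau')$ to the exponent in (S.4). Summing over $l$ gives the exponent in the lemma.

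For the second term, condition on the eigenvalues of $W_l$. Then $F$ is a uniformly rotated traceless matrix. The columns of $a$ and $a'$ have squared norm at most $2ns$. By polarization and concentration on the sphere, each entry of $a^TFa'$ has squared sub-Gaussian norm at most $Cns^2\varepsilon_l^2/T_l^2$.

By Hölder's inequality, the second term multiplies (S.4) by at most $e^{x_l}$, provided that $x_l\le1$, where

$$x_l=Cp_lw_l^2ns^2\varepsilon_l^2/T_l^2\le C(n+l)d_l^2/\tau.$$

Here we used $w_l/T_l\le d_l/\tau'$. Finally, $\sum_lx_l=O(b_n^2/s^2)=o(1)$. The blocks are independent under $P_*$, so the lemma follows. □

*Proof of Theorem 2(i).* Let $\mathcal E$ be the event that

$$\|\Xi\|^2\le2n\quad\text{and}\quad\|S_\Xi\|\le1+3/r,\qquad\text{where } S_\Xi=\frac1{nr}\sum_i\|\xi_{iJ}\|^2\xi_{iJ}\xi_{iJ}^T.$$

Since $ES_\Xi=(1+2/r)I$, we have $P(\mathcal E)\to1$. Let $\mathbf r$ be the vector of row norms of Ξ, and put $\Phi(\mathbf r)=E(1_{\mathcal E}\bar L_\Xi\mid\mathbf r)$.

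Take densities with respect to $P_*\otimes P_{\mathbf Y}$. Up to $o(1)$ in $L^1$, the joint law of $(\mathcal D,\mathbf Y)$ has density $E(\Phi\mid\mathbf Y)$, and the product law has density $E\Phi$. Maximal correlation tensorizes over IID pairs (Witsenhausen (1975)), so $\mathrm{Var}\{E(\Phi\mid\mathbf Y)\}\le\varrho_n^2\mathrm{Var}(\Phi)$ for each value of $\mathcal D$. Also $E_*(E\Phi)^2\ge1-o(1)$. Hence

$$\mathrm{TV}_n\le\frac{\varrho_n}2\{E_*E(\Phi^2)-1+o(1)\}^{1/2}+o(1). \tag{S.5}$$

Let $\Xi'$ have the same row norms as Ξ, with independent uniform directions. Put $\theta=(1+\delta)^6\lambda^2$, with δ so small that $\theta(1+3/r)<1$. Lemma 2 gives

$$E_*E(\Phi^2)\le\{1+o(1)\}E\big[1_{\mathcal E}\exp\{\theta\|\Xi^T\Xi'\|_F^2/(2n)\}\big].$$

If $Z$ is an $r\times r$ standard Gaussian matrix, the exponential equals $E_Z\exp\{(\theta/n)^{1/2}\sum_i\xi_{iJ}^TZ\xi'_{iJ}\}$. A uniform unit vector $u\in R^r$ satisfies $Ee^{v^Tu}\le e^{\|v\|^2/(2r)}$. Integrating out the directions of $\Xi'$ therefore gives, on $\mathcal E$, the bound

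$$E_Z\exp\{\theta\,\mathrm{tr}(Z^TS_\Xi Z)/2\}=\det(I-\theta S_\Xi)^{-r/2}\le\{1-\theta(1+3/r)\}^{-r^2/2}.$$

Insert this in (S.5) and let $\delta\downarrow0$.

*Proof of Theorem 2(ii).* Condition (C2) holds with $b_n=1$. Repeat the argument with $\Phi=1_{\mathcal E}\bar L_\Xi$, with $\Xi'=\Xi$, and with $\varrho_n$ replaced by one. On $\mathcal E$, $\|\Xi^T\Xi\|_F^2/\tau\le4rn^2/\tau\to0$. Thus $E_*E(\Phi^2)\le1+o(1)$, and (S.5) tends to zero. □

### S4. Proof of Theorem 3

Fix $\kappa=\min\{1/100,1/(4d)\}$, and let $c$ be as in Section 3. If $s\ge n^{-2c}$, then (C2) holds with $b_n=n^{-\kappa\beta/2}$, because at most $n^\kappa=o(\tau)$ eigenvalues exceed $b_n$. In that case also $p\ge\tau\ge n^{1-4c}$, so all the indices chosen below are at most $p$.

Our alternatives have Laplace errors with variance $\sigma^2$. With $\eta_J=\min_{j\in J}\eta_j$, we use the centered versions of

$$h_1=\eta_J^{1/2}\|\xi_J\|,\qquad h_2=\{\eta_J/(4r)\}^{1/2}\|\xi_J\|^2.$$

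Then $h_1\in\mathcal L$ and $h_2\in\mathcal P_2$. We have $\mathrm{Var}(h_2)=\eta_J/2$. The ratio $\mathrm{Var}(h_1)/\eta_J$ equals $1-2/\pi$ for $r=1$, and tends to $1/2$ as $r\to\infty$.

*Step 1: the term $\min(1,s)$.* Suppose that $s\ge n^{-2c}$. Take $r=1$, and take λ so small that the bound in Theorem 2(i), with $\varrho_n=1$, is below $1-2\alpha$. Let $J$ consist of the first index with $\eta_j\le\lambda s$. Then $\eta_J\ge\min(1,2^{-\beta/2}\lambda s)$. Hence $\Delta_n(\mathcal F)\gtrsim\min(1,s)$. Together with Theorem 1, this proves (i).

*Step 2: the constant.* Let $s\to0$ with $s\ge n^{-2c}$. Fix $\lambda<1$, and then fix $r$ so large that $\lambda^2(1+3/r)<1$. Let $J$ consist of the first $r$ indices with $\eta_j\le\lambda s$. Then $\eta_J\sim\lambda s$.

The squared maximal correlation is at most the $\chi^2$-divergence between the joint law and the product law. By convexity and the form of the Laplace density,

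$$\varrho_n^2\le E\exp\{\sqrt2\,|h(X)-h(X')|/\sigma\}-1\to0$$

for $h=h_1$ and for $h=h_2$. Thus $\mathrm{TV}_n\to0$. Letting $r\to\infty$ and then $\lambda\uparrow1$ gives $\liminf\Delta_n(\mathcal F)/s\ge1/2$.

The matching upper bound for $\mathcal L$ is Theorem 1(i) with κ arbitrarily small. For $\mathcal P_d$, it is Theorem 1(ii) with δ arbitrarily small and $c'=c/2$. This proves (iii).

*Step 3: the logarithmic term.* We adapt the exponential shifts of Miller, Peng and Xu (2013). Let $q=\lceil2\log n\rceil\le p$ and $b=80\sqrt q$. Take two independent Poisson processes of points $(z,t)\in R^q\times R$, each with intensity $e^{-t}\,dz\,dt$. Let $M_\pm(x)$ be the maximum of $t-b\|x-z\|$ over the respective process.

The function $g=M_+-M_-$ is $2b$-Lipschitz. For each $x$, the variables $M_\pm(x)$ are IID Gumbel, so $g(x)$ is standard logistic. Each maximizing $z$ lies at a distance from $x$ that is Gamma distributed with shape $q$ and rate $b$. That distance exceeds $4q/b=\sqrt q/20$ with probability at most $e^{-q}$.

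Let $\xi^{(q)}$ denote the first $q$ standardized scores. Two independent copies of it lie within distance $\sqrt q/10$ with probability at most $e^{-2q}$. Outside an event of probability $O(n^2e^{-2q}+ne^{-q})=o(1)$, the values $g(\xi_i^{(q)})$ are thus determined by the Poisson points in disjoint balls of equal radius. By translation invariance, they are within $o(1)$ in total variation of IID logistic variables independent of the design.

The random function $h=\eta_q^{1/2}g(\xi^{(q)})/(2b)$ is 1-Lipschitz, and its mean can be absorbed in μ. The resulting data are within $o(1)$ in total variation of a null distribution.

Apply the same independence argument to two and to four design points. It shows that $E_{X,X'}\min[1,\{g(\xi^{(q)})-g(\xi'^{(q)})\}^2]$ converges in probability to a positive constant. Hence $\mathrm{Var}(h)\gtrsim\eta_q/q$ with probability tending to one. This gives $\Delta_n(\mathcal L)\gtrsim\ell_n$, even when Σ is known.

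If $s<n^{-2c}$, then $s=o(\ell_n)$. Step 1, Theorem 1 and the bound $\Delta_n\le1$ now give (ii).

For the upper bound in Remark 4, use the kernel $\mathcal M$ on the first $k$ population scores. In Section S2, keep only the terms of chaos order zero in $X^\perp$. Then $R_i=\eta_{i+1}$, the bound on $V_K$ does not involve τ, and the missed variance is at most $\eta_{k+1}+O(\ell_n)=O(\ell_n)$.

*Step 4: part (iv).* If $\tau/n\to\infty$, take $J=\{1\}$ and λ arbitrarily small in Theorem 2(i). The functions $h_1$ and $h_2$ give the lower bounds $1-2/\pi$ and $1/2$. If $\tau/n^2\to\infty$, Theorem 2(ii) applied to $h=\xi_1$ gives $\Delta_n=1$ for large $n$.

For the upper bound when $\tau=o(n^2)$, apply (3.2) with the linear kernel to all $\lfloor n/2\rfloor$ pairs. Let $v=E\nabla h$, so that $\|v\|\le1$. The Hermite expansion gives $E(h^2)\le(1+v^T\Sigma v)/2$. If $E(h^2)\ge1/2+\delta$, then

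$$S_K=\|\Sigma v\|^2\ge(v^T\Sigma v)^2\ge4\delta^2.$$

Since $E(h^4)$ is bounded, $E(\tilde Y^2\tilde X\tilde X^T)\preceq C\Sigma$, and hence $V_K\le C^2\tau$. Criterion (S.2), with $\lfloor n/2\rfloor$ in place of $n_2$, is satisfied. □

## References

Adcock, B., M. Griebel and G. Maier (2024). The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.

Adcock, B., G. Maier and R. Parhi (2025). Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.

Baik, J., G. Ben Arous and S. Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 1643–1697.

Benaych-Georges, F. and R. R. Nadakuditi (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227,494–521.

Bizeul, P. and B. Klartag (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

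Brennan, M., G. Bresler and B. Huang (2024). Threshold for detecting high dimensional geometry in anisotropic random geometric graphs. *Random Structures Algorithms* 64, 125–137.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* 34, 2061–2076.

Damian, A., L. Pillaud-Vivien, J. D. Lee and J. Bruna (2024). Computational-statistical gaps in Gaussian single-index models. *Conference on Learning Theory*.

Delsol, L., F. Ferraty and P. Vieu (2011). Structural test in regression on functional variables. *J. Multivariate Anal.* 102, 422–447.

El Karoui, N. (2010). The spectrum of kernel random matrices. *Ann. Statist.* 38, 1–50.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 265–289.

He, T., P.-S. Zhong, Y. Cui and V. Mandrekar (2023). Unified tests for nonparametric functions in RKHS with kernel selection and regularization. *Statistica Sinica*. doi:10.5705/ss.202020.0339.

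Hilgert, N., A. Mas and N. Verzelen (2013). Minimax adaptive tests for the functional linear model. *Ann. Statist.* 41, 838–869.

Ingster, Y. I., A. B. Tsybakov and N. Verzelen (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4, 1476–1526.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31.

Liu, Y. (2026). Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.

Miller, G. L., R. Peng and S. C. Xu (2013). Parallel graph decompositions using random shifts. *ACM Symposium on Parallelism in Algorithms and Architectures*.

Mondelli, M. and A. Montanari (2019). Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.* 19, 703–773.

Onatski, A., M. J. Moreira and M. Hallin (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41, 1204–1231.

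Perry, A., A. S. Wein, A. S. Bandeira and A. Moitra (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.* 46, 2416–2451.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Verzelen, N. and E. Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24, 3683–3710.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28, 100–113.

Yan, J. and X. Zhang (2023). Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. *Biometrika* 110, 411–430.

Zhong, P.-S. and S. X. Chen (2011). Tests for high-dimensional regression coefficients with factorial designs. *J. Amer. Statist. Assoc.* 106, 260–274.

Zhu, C., X. Zhang, S. Yao and X. Shao (2020). Distance-based and RKHS-based dependence metrics in high dimension. *Ann. Statist.* 48, 3366–3394.
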